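# The number of replicate samples needed to estimate a distribution function under bounds on the design effect

Claude

*Autonomous unpublished manuscript*

**Abstract:** A bound on the design effects for differences of functions has been proposed as a sufficient condition for a uniform central limit theorem in complex sampling. We work out what a fixed bound, larger than one, implies for the $d$-variate distribution function. For $d\ge2$ the proposed theorem is false: the worst-case supremum of the Horvitz–Thompson process has exact order $n^{(d-1)/(6d-2)}$. When the sample consists of a fixed number $L$ of independent replicates, some estimator has worst-case uniform error $O_p(n^{-1/2})$ if and only if $L\ge 2d+1$. We find the minimax rate up to constants for $L\le 2d-2$, and up to a power of $\log n$ for $L=2d-1$ and $L=2d$. If the design effects for rectangles are bounded, three replicates are necessary and sufficient in every dimension.

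**Keywords and phrases:** design effect, Donsker theorem, survey sampling, minimax lower bound, median of means.

## 1. Introduction

The efficiency of a survey is usually reported through design effects [6]: the variance of an estimator under the design, divided by its variance under iid sampling of the same size. Design effects are routinely estimated and are seldom very large. It would therefore be convenient if bounding them were enough to justify empirical-process arguments.

Lumley [7, Theorem 3] states such a result. For a class $\mathcal F$ with a finite bracketing entropy integral and an envelope with four moments, it derives weak convergence of the Horvitz–Thompson process from a pointwise central limit theorem and a uniform bound on the design effects for differences of members of $\mathcal F$. The main intended application is the multivariate distribution function. The proof passes from a variance bound for each difference to a second-moment bound for their supremum, and this step is not valid.

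Later uniform limit theorems assume more about the design. Boistard, Lopuhaä and Ruiz-Gazen [3] treat the univariate distribution function using inclusion probabilities up to fourth order. Han and Wellner [5] considered general Donsker classes. Popov [11] and Han [4] showed that the assumptions of [5] are insufficient, and supplied stronger ones. Their counterexamples to tightness tilt the sample on two short adjacent intervals, whose design effects are unbounded. Closer to our setting, Narayanan [9] constructed pairwise independent signs whose partial sums have expected maximum of order $\sqrt n\log n$. Read as a sampling design, this loses a logarithmic factor in one dimension.

In this note we show that for $d\ge 2$ the loss is a power of $n$, and we find the power (Theorem 4). We then ask whether a different estimator can avoid it. The answer depends on the number $L$ of independent replicates in the sample, such as Mahalanobis's interpenetrating subsamples [8], or primary sampling units drawn with replacement, $L$ to a stratum. Fix $L$ and a design-effect bound larger than one, and put $j=\lceil L/2\rceil$. If $j<d$, the minimax uniform error has order

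$$n^{-\gamma},\qquad \gamma=\frac{dj}{2dj+d-j}.$$

If $j=d$ it exceeds $n^{-1/2}$ by a factor between $(\log n)^{1/(2d)}$ and $\log n$, and if $j>d$ it has order $n^{-1/2}$ (Theorem 3). Thus a bivariate distribution function has minimax rate $n^{-2/5}$ with two replicates, and needs five for the usual rate. To our knowledge these rates and the threshold $2d+1$ are new.

The lower bounds use a multivariate form of the tilt in [4, 11], hidden by making its location random, as in [9]. The prior of independent signs is standard [12]. The estimator combines the median of means [10] with chaining, as Bartl and Mendelson [1] do for iid data. They can use more blocks at finer scales and are given an approximation to the metric. Here the design fixes the number of blocks, and the metric must be estimated from those same blocks.

In section 3 we consider a stronger design-effect assumption, for which three replicates suffice, and discuss what should be checked in data.

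## 2. Theorems and Proofs

Let $P$ be any distribution on $\mathbb R^d$, possibly discrete, with distribution function $F$. Write $f_t(x)=1\{x\le t\}$ and $\mathcal F=\{f_t:t\in\mathbb R^d\}$. A sample of nominal size $n$ is represented by $L$ weighted empirical distributions $\hat P_1,\dots,\hat P_L$, with average $\hat P$. We assume

**Assumption I** The replicates $\hat P_1,\dots,\hat P_L$ are independent random probability measures.

**Assumption B** For every $l$ and every difference $g=f_s-f_t$,
$$E\big[(\hat P_l g-Pg)^2\big]\le \frac{L\Delta}{n}\,\mathrm{var}_P[g].$$

For unbiased, identically distributed replicates, B says exactly that every $\hat Pg$ has design effect at most $\Delta$. This is the hypothesis of [7], imposed on all differences.

Assumption I holds, conditionally on the population, when $L$ primary sampling units are drawn with replacement in each stratum and subsampled independently. Replicate $l$ collects the $l$th draw from every stratum, with weights scaled to sum to one, and $P$ is the population distribution. It also holds in superpopulation models with independent clusters. Taking $L=1$ allows arbitrary dependence.

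Throughout, $j=\lceil L/2\rceil$. The notation $\lesssim$ and $\asymp$ hides constants depending only on $d,L,\Delta$ and an error probability $\epsilon$.

**The estimator.** To allow for ties, define a *cut* to be a function $1_{(-\infty,y)}+\theta 1_{\{y\}}$ on $\mathbb R$, with $y\in[-\infty,\infty]$ and $\theta\in[0,1]$. Any two cuts are pointwise ordered. For $0<u<1$, let $\beta_i(u)$ be the cut in coordinate $i$ that is located at the $u$-quantile and has $P\beta_i(u)=u$, taking $\theta=1$ if there is no atom there. Put $\beta_i(u)=0$ for $u\le0$ and $\beta_i(u)=1$ for $u\ge1$. For a rectangle $D=\prod_i(a_i,b_i]$ on this quantile scale, let
$$\chi_D=\prod_{i=1}^d\{\beta_i(b_i)-\beta_i(a_i)\},$$
with $\chi_D=0$ if $D$ is empty. Define $\hat\beta_i$ and $\hat\chi_D$ in the same way from $\hat P$.

Given $t$, let $u_i=\hat P\{x_i\le t_i\}$. The binary expansion of $u_i$, terminating where possible, splits the interval from $0$ to $u_i$ into dyadic intervals of distinct lengths. Let $\mathcal D(t)$ be the set of all products of these intervals, one from each coordinate. Define
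$$\tilde F(t)=\sum_{D\in\mathcal D(t)}\ \operatorname*{median}_{1\le l\le L}\ \hat P_l\hat\chi_D, \tag{1}$$
using the midpoint median for even $L$. The estimator needs no knowledge of $\Delta$. A median of non-negative numbers is at most twice their mean, so $0\le\tilde F\le2$. For $L\le2$ the median is the mean, and $\tilde F(t)=\hat Pf_t$.

**The perturbations.** Let $H=1_{(0,1/2]}-1_{(1/2,1]}$. For a dyadic cube $v$ with side $2^{-m(v)}$ and lower corner $a$, define the checkerboard function
$$\phi_v(x)=\prod_{i=1}^d H\big(2^{m(v)}(x_i-a_i)\big).$$
Under Lebesgue measure these functions are orthogonal to each other and to constants. Each is a linear combination of members of $\mathcal F$, with coefficients of total absolute value $4^d$.

Given a small $\eta>0$, let $m_1$ be the largest integer with $\eta2^{dm_1}\le1/4$. Let $\mathcal V$ be the set of dyadic cubes in $[1/4,1/2]^d$ with $m_1/2\le m(v)\le m_1$. For $z\in[-1,1]^{\mathcal V}$,
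$$p_z=1+\eta\sum_{v\in\mathcal V}z_v2^{dm(v)}\phi_v$$
is a density on $[0,1]^d$ with values in $[1/2,3/2]$, and
$$\int\phi_v\,p_z=\eta z_v. \tag{2}$$

We need two propositions. The first bounds the design effects produced by a random perturbation. The second bounds the terms in (1).

**Proposition 1.** *Let $\alpha\in\{1,d\}$, $\kappa>0$ and $q_v=\kappa2^{-\alpha m(v)}/(n\eta^2)$. Let $\zeta\in[-1,1]^{\mathcal V}$ be random, with uncorrelated coordinates and $\mathrm{var}[\zeta_v]\le4q_v$, and let $P$ have density $Ep_\zeta$. Then, for a constant $C_d$,*
$$n\,\mathrm{var}\Big[\int g\,p_\zeta\Big]\le C_d\,\kappa\,\mathrm{var}_P[g].$$
*This holds for every $g=f_s-f_t$ if $\alpha=1$, and for every $g\in L_2(P)$ if $\alpha=d$.*

*Proof.* Let $U$ be uniform on $[0,1]^d$, so that $\mathrm{var}_U[g]\le2\,\mathrm{var}_P[g]$. The left side is at most $4\kappa\Sigma$, where
$$\Sigma=\sum_v2^{-\alpha m(v)}\Big(2^{dm(v)}\int g\phi_v\Big)^2.$$
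If $\alpha=d$, Bessel's inequality gives $\Sigma\le\mathrm{var}_U[g]$.

Now let $\alpha=1$. We may take $s,t\in[0,1]^d$; put $\delta=\|s-t\|_\infty$. The function $t\mapsto2^{dm(v)}\int f_t\phi_v$ is a product of tent functions. It takes values in $[0,1]$, vanishes outside the interior of $v$, and is $2^{m(v)}$-Lipschitz in each coordinate. At most two cubes of each size contribute to $\Sigma$, so
$$\Sigma\le2\sum_m2^{-m}\min(1,d2^m\delta)^2\le8d\delta.$$

Moreover, $\Sigma=0$ unless one of the two points, say $s$, lies in $[1/4,1/2]^d$. If every $t_i\ge1/8$, then $U(g\neq0)\ge8^{-(d-1)}\delta$, and $g=0$ on $[0,1/8]^d$. If some $t_i<1/8$, then $U(g\ne0)\ge8^{-d}$, and $g=0$ on $\{x_i>1/2\}$. In both cases
$$\mathrm{var}_U[g]\ge U(g\ne0)\,U(g=0)\ge64^{-d}\delta. \qquad\square$$

A dyadic rectangle in $(0,1]^d$ has *shape* $k=(k_1,\dots,k_d)$ if its sides are $2^{-k_i}$. For a shape $k$ write $m=\max_ik_i$ and $|k|=\sum_ik_i$.

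**Proposition 2.** *Assume I and B, and let $\epsilon>0$. For $n\ge n_0(d,L,\Delta,\epsilon)$ there are a number $\rho\asymp n^{-1/2}\log n$, an integer $M$ with $2^M\asymp n^{1/2}$, and non-negative random variables $Y_k$ such that, with probability at least $1-\epsilon$,*
$$\|\tilde F-F\|_\infty\le6d\,2^{-M}+\sum_{k\in\{0,\dots,M\}^d}Y_k.$$
*They satisfy*
$$\Pr[Y_k>(2d+2)y]\lesssim2^{|k|}\left(\frac{2^{-m}+\rho\max(1,\rho/y)^{2d}}{ny^2}\right)^j\qquad(y>0), \tag{3}$$
$$\Pr[Y_k>(2d+2)y]\lesssim\Big(\frac1y+2^m\Big)\left(\frac{2^{-m}+\rho}{ny^2}\right)^j\qquad(y\ge\rho). \tag{4}$$

*Proof.* Write $\mu(D)=P\chi_D$ and $Z_l(D)=(\hat P_l-P)\chi_D$, and let $\omega(D)$ be the shortest side of $D$. The set function $\mu$ is non-negative and finitely additive, with uniform margins on $[0,1]$. Hence $\mu(D)\le\omega(D)$, and moving one endpoint of $D$ by $y$ changes $\mu(D)$ by at most $y$.

*Variances.* Fix a coordinate $i$. The indicator of a bounded half-open rectangle $A$ with $i$th side $(s_i,t_i]$ is a signed sum of $2^{d-1}$ differences of members of $\mathcal F$. Each difference vanishes outside $\{s_i<x_i\le t_i\}$. By B,
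$$E[(\hat P_lA-PA)^2]\lesssim P\{s_i<x_i\le t_i\}/n.$$
Dominated convergence extends this to products of arbitrary intervals. For $a\le b$ we have $\beta_i(b)-\beta_i(a)=\int_0^11\{\beta_i(a)\le u<\beta_i(b)\}\,du$, so $\chi_D$ is a mixture of indicators of such products. Jensen's inequality gives
$$E[Z_l(D)^2]\lesssim\omega(D)/n. \tag{5}$$
By convexity the same bound holds with $\hat P$ in place of $\hat P_l$.

*Margins.* This step is the Rademacher–Menshov argument. For $\lambda\ge1$, choose $M$ so that $h=2^{1-M}$ lies in $[\lambda n^{-1/2},2\lambda n^{-1/2})$, and put $\rho=\lambda n^{-1/2}\log n$. Let $U_{ir}$ be the maximum of $|(\hat P-P)\{\beta_i(b)-\beta_i(a)\}|$ over the $2^r$ dyadic intervals $(a,b]$ of length $2^{-r}$. Summing (5) gives $E[U_{ir}^2]\lesssim1/n$. By Markov's inequality we can fix $\lambda$ so that the event
$$\mathcal E=\Big\{U_{i,M-1}<h/2\ \text{ and }\ \sum_{r<M}U_{ir}<\rho/2\ \text{ for every }i\Big\}$$
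has probability at least $1-\epsilon$. Take $n$ large enough that $M\ge1$ and $h\le\rho/2$.

On $\mathcal E$, binary expansion and monotonicity give $|\hat P\beta_i(u)-u|<\rho$ for $0\le u\le1$. Since cuts are ordered,
$$\beta_i(u-\rho)\le\hat\beta_i(u)\le\beta_i(u+\rho). \tag{6}$$
Also on $\mathcal E$, two cuts in coordinate $i$ whose $\hat P$-masses differ by at most $h/2$ have $P$-masses differing by at most $2h$. Otherwise $\beta_i(a)$ and $\beta_i(a+h)$ would lie between them for some multiple $a$ of $h$ with $0<a<a+h<1$, and the $\hat P$-masses of these differ by more than $h/2$.

*Truncation.* The set $\mathcal D(t)$ contains at most one rectangle of each shape. Those with $m\le M$ partition $D_t=\prod_i(0,\bar u_i]$, where $\bar u_i$ is $u_i$ rounded down to a multiple of $h/2$. The remaining terms of (1) sum to at most $2d(h/2)$, because each median is at most twice the mean. On $\mathcal E$, comparing the cuts $1\{x_i\le t_i\}$ and $\hat\beta_i(\bar u_i)$ gives $|F(t)-P\hat\chi_{D_t}|\le2dh$. This proves the first claim, with
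$$Y_k=1_{\mathcal E}\max_{D\text{ of shape }k}\Big|\operatorname*{median}_l\,(\hat P_l-P)\hat\chi_D\Big|.$$

*Recovering independence.* The function $\hat\chi_D$ depends on all the replicates, so we bracket it by non-random functions. Fix $y>0$. Let $\mathcal N(D)$ consist of the rectangles obtained by moving each endpoint of $D$ by a multiple of $\min(y,\rho)$ of size at most $2\rho$. There are $\lesssim\max(1,\rho/y)^{2d}$ of them. The variables
$$W_l(D)=\max_{D'\in\mathcal N(D)}|Z_l(D')|,\qquad l=1,\dots,L,$$
are independent.

On $\mathcal E$, (6) places each estimated cut between two consecutive cuts of this grid. So there are $D^-,D^+\in\mathcal N(D)$ with $\chi_{D^-}\le\hat\chi_D\le\chi_{D^+}$ and $\mu(D^+)-\mu(D^-)\le2dy$. Therefore
$$|(\hat P_l-P)\hat\chi_D|\le2dy+W_l(D). \tag{7}$$

For $D'\in\mathcal N(D)$, moving one endpoint at a time writes $Z_l(D')-Z_l(D)$ as a signed sum of at most $2d$ terms $Z_l(A)$ with $\omega(A)\le2\rho$. Apply (5) and Chebyshev's inequality to $Z_l(D)$ and to each of these differences:
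$$\Pr[W_l(D)>y]\lesssim\frac{\omega(D)+\rho\max(1,\rho/y)^{2d}}{ny^2}. \tag{8}$$
If $Y_k>(2d+2)y$, then by (7) there is a $D$ of shape $k$ for which at least $j$ of the $W_l(D)$ exceed $y$. There are $2^{|k|}$ choices of $D$, so independence and (8) give (3).

*Merging light cells.* Let $y\ge\rho$. Divide the unit cube into $2^m$ slabs across a coordinate with $k_i=m$, and list the cells of shape $k$ in each slab lexicographically. Split each list greedily into runs, each of which is a single cell or has $\mu$-mass at most $y$. Two consecutive runs have total mass greater than $y$, so there are at most $2/y+2^m$ runs in all. A lexicographic run is a disjoint union of at most $2d$ rectangles. We obtain a partition into $\lesssim1/y+2^m$ rectangles $A$ with $\omega(A)\le2^{-m}$, each of which is a cell or has $\mu(A)\le y$.

Suppose a cell $D$ lies in such an $A$ with $\mu(A)\le y$. Let $A^*\in\mathcal N(A)$ be $A$ widened by $\rho$ at every endpoint. On $\mathcal E$ we have $0\le\hat\chi_D\le\chi_{A^*}$ and $\mu(A^*)\le(2d+1)y$, so
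$$|(\hat P_l-P)\hat\chi_D|\le(2d+1)y+W_l(A).$$
By (7) this also holds when $A=D$. The union bound can therefore be taken over the rectangles $A$, which gives (4). $\square$

We can now give the main result. Define upper and lower rates by
$$(\bar r_n,\ \underline r_n)=\begin{cases}(n^{-\gamma},\ n^{-\gamma}),&L\le2d-2,\\ \big(n^{-1/2}\log n,\ n^{-1/2}(\log n)^{1/(2d)}\big),&L=2d-1\text{ or }2d,\end{cases}$$
and put $\bar r_n=n^{-1/2}$ for $L\ge2d+1$.

**Theorem 3.** *Fix $d,L\ge1$, $\Delta>1$ and $\epsilon>0$.*

*(a) There is a constant $C$ such that, for all $n\ge2$, every $P$ and every design satisfying I and B,*
$$\Pr\big[\|\tilde F-F\|_\infty>C\bar r_n\big]\le\epsilon.$$

*(b) Let $L\le2d$. There is a constant $c'>0$ such that, for all large multiples $n$ of $L$ and every estimator $\check F$ based on the replicates, some $P$ and some design satisfying I and B have*
$$\Pr\big[\|\check F-F\|_\infty\ge c'\underline r_n\big]\ge1-\epsilon.$$
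*Here $P$ can be taken to have a density between $1/2$ and $3/2$ on $[0,1]^d$, and the replicates to be unbiased and identically distributed, each with $n/L$ equally weighted observations.*

*In particular, the rate $n^{-1/2}$ is attainable uniformly under I and B if and only if $L\ge2d+1$.*

*Proof of (a).* Since $\tilde F$ is bounded, we may assume $n$ is large. By Proposition 2 and Markov's inequality it suffices to show $\sum_kEY_k\lesssim\bar r_n$.

If $\Pr[Y>y]\lesssim\sum_i(y_i/y)^{a_i}$ for $y\ge y_0$, with a bounded number of terms and all $a_i\ge2$, then integration gives $EY\lesssim y_0+\sum_iy_i$. Thus (3) gives $EY_k\lesssim y_1+y_2+y_3$, where, with $\nu=\sum_i(m-k_i)$,
$$y_1=n^{-1/2}\,2^{\{m(d-j)-\nu\}/(2j)},\qquad y_2=\Big(\frac{2^{|k|/j}\rho}{n}\Big)^{1/2},\qquad y_3=\Big(\frac{2^{|k|/j}\rho^{2d+1}}{n}\Big)^{1/(2d+2)}.$$
For any $b>0$, the sum of $2^{-b\nu}$ over shapes with a given $m$ is bounded independently of $m$.

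Suppose $j\ge d$. Then $\sum_ky_1\lesssim n^{-1/2}\sum_{m\le M}2^{m(d-j)/(2j)}\lesssim\bar r_n$. The terms $y_2$ and $y_3$ increase geometrically in each $k_i$, so their sums have the order of their values at $k=(M,\dots,M)$. These orders are
$$n^{-1/2}\big(n^{(d-j)/(2j)}\log n\big)^{1/2}\quad\text{and}\quad n^{-1/2}\big(n^{(d-j)/(2j)}\log^{2d+1}n\big)^{1/(2d+2)},$$
and both are $\lesssim\bar r_n$.

Suppose $j<d$. Since $2^m\rho\lesssim\log n$ and $(\rho/n)^{j/(2j+1)}\le(\rho/n)^{1/3}\lesssim\rho$, integrating (4) gives
$$EY_k\lesssim\rho+y_4,\qquad y_4=(2^{-m}/n)^{j/(2j+1)}.$$
If $2^{-m}<\rho$, this is $\lesssim\rho$. If $2^{-m}\ge\rho$, integrating (3) over $y\ge\rho$ also gives $EY_k\lesssim\rho+y_1$. In either case $EY_k\lesssim\rho+\min(y_1,y_4)$.

Define the real number $m_*$ by $2^{-dm_*}=n^{-\gamma}$. The definition of $\gamma$ gives
$$y_1=n^{-\gamma}\,2^{\{(m-m_*)(d-j)-\nu\}/(2j)},\qquad y_4=n^{-\gamma}\,2^{-(m-m_*)j/(2j+1)}.$$
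For $m\le m_*$, bound the minimum by $y_1$. For $m>m_*$, bound it by $y_1^ay_4^{1-a}$, with $a>0$ small enough that the coefficient of $m-m_*$ is negative. Then, for some $b>0$,
$$\min(y_1,y_4)\le n^{-\gamma}\,2^{-b(|m-m_*|+\nu)},$$
which sums to $O(n^{-\gamma})$. The terms $\rho$ sum to $O(\rho\log^dn)=o(n^{-\gamma})$. $\square$

*Proof of (b).* Use Proposition 1 with $\alpha=1$, $\kappa=(\Delta-1)/C_d$ and $\eta=c\,\underline r_n$, where $0<c\le1$. Then $\max_vq_v\to0$, so we may assume $q_v\le1/4$. Put
$$S=\sum_{v\in\mathcal V}q_v^j=4^{-d}\Big(\frac{\kappa}{n\eta^2}\Big)^j\sum_{m_1/2\le m\le m_1}2^{(d-\alpha j)m}. \tag{9}$$
If $j<d$, the last sum has order $\eta^{-(d-j)/d}$. If $j=d$, it has order $\log n$. In both cases $S\ge c_0/c^2$ for large $n$, where $c_0>0$ depends only on $d,L,\Delta$.

For $\theta\in\{-1,1\}^{\mathcal V}$, generate the data as follows. Independently over $l$ and $v$, let $\zeta_{lv}=-\theta_v$ with probability $q_v$, and $\zeta_{lv}=\theta_v$ otherwise. Given these signs, replicate $l$ consists of $n/L$ independent draws from $p_{\zeta_l}$. The replicates are iid and unbiased for the distribution $P_\theta$ with density $p_z$, where $z_v=(1-2q_v)\theta_v$. Conditioning on $\zeta_l$ and using Proposition 1, for $g=f_s-f_t$,
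$$\mathrm{var}[\hat P_lg]\le\frac Ln\mathrm{var}_{P_\theta}[g]+\mathrm{var}\Big[\int g\,p_{\zeta_l}\Big]\le\frac{L\Delta}{n}\mathrm{var}_{P_\theta}[g].$$
So B holds.

By (2), $P_\theta\phi_v$ has sign $\theta_v$ and absolute value at least $\eta/2$. Estimate it by the corresponding linear combination of values of $\check F$, and let $\check\theta_v$ be the sign of the result. If $\|\check F-F_\theta\|_\infty<4^{-d}\eta/2$, then $\check\theta=\theta$.

Now give $\theta$ the uniform prior. Given all the $\zeta_{lv}$, the data are independent of $\theta$ and the $\theta_v$ are independent. Hence
$$\Pr[\check\theta=\theta]\le\prod_v(1-e_v),$$
where $e_v$ is the Bayes error for guessing $\theta_v$ from $\zeta_{1v},\dots,\zeta_{Lv}$. A fixed pattern with exactly $j$ minus signs has probability $q_v^j(1-q_v)^{L-j}$ when $\theta_v=1$. It has at least this probability when $\theta_v=-1$, because $2j\ge L$. Therefore
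$$e_v\ge\tfrac12q_v^j(1-q_v)^{L-j}\ge2^{-L}q_v^j,$$
and $\Pr[\check\theta=\theta]\le\exp(-2^{-L}S)$. This is at most $\epsilon$ for small $c$, so some $\theta$ satisfies the claim with $c'=4^{-d}c/2$. $\square$

*Remark:* These examples also satisfy a pointwise central limit theorem. For fixed $t$ we have $n\,\mathrm{var}[\int f_tp_{\zeta_l}]\le4\kappa\sum_{m\ge m_1/2}2^{-m}\to0$, and given the signs the observations are independent.

We now return to the setting of [7]. A population $X_1,\dots,X_N$ is drawn iid from a fixed $P$. A sample of expected size $n$ is then drawn, with inclusion probabilities $\pi_i>0$ given the population. The Horvitz–Thompson process is
$$\mathbb G_n^\pi g=\frac{\sqrt n}{N}\sum_{i\in\text{sample}}\frac{g(X_i)-Pg}{\pi_i},$$
and the design effect for $g$ is $\mathrm{var}[\mathbb G_n^\pi g]/\mathrm{var}_P[g]$.

**Theorem 4.** *Let $d\ge2$ and $\Delta>1$.*

*(a) For any $P$ and any designs with $\mathrm{var}[\mathbb G_n^\pi g]\le\Delta\,\mathrm{var}_P[g]$ for all $g=f_s-f_t$,*
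$$\sup_{f\in\mathcal F}|\mathbb G_n^\pi f|=O_p\big(n^{(d-1)/(6d-2)}\big).$$

*(b) Let $P$ be uniform on $[0,1]^d$ and $N\ge2n$. There are designs satisfying this bound, with $\pi_i=n/N$ and positive pairwise inclusion probabilities, for which the finite-dimensional distributions of $\mathbb G_n^\pi$ on $\mathcal F$ converge to those of the $P$-Brownian bridge and, for some $c'>0$,*
$$\Pr\Big[\sup_{f\in\mathcal F}|\mathbb G_n^\pi f|\ge c'n^{(d-1)/(6d-2)}\Big]\to1.$$

The class $\mathcal F$ has a bounded envelope and polynomial bracketing numbers, so (b) is a counterexample to Theorem 3 of [7].

*Proof.* (a) Let $Q=N^{-1}\sum_{i\in\text{sample}}\pi_i^{-1}\delta_{X_i}$, and let $T$ be its total mass. Then $ET=1$, and $\mathbb G_n^\pi=\sqrt n(Q-TP)$ has mean zero. For $\tau\ge1$,
$$\hat P_1=P+\tau^{-1}(Q-TP)\,1\{T\le\tau\}$$
is a random probability measure satisfying B with $L=1$. Theorem 3(a) gives $\sup_{f\in\mathcal F}|(\hat P_1-P)f|=O_p(n^{-d/(3d-1)})$. The claim follows because $\Pr[T>\tau]\le1/\tau$.

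(b) Take $\kappa,\eta,q_v,S$ as in the proof of Theorem 3(b) with $L=1$, and fix $c$ so that $S\ge1$ for large $n$. Independently of the population, choose one cube $V$ with $\Pr[V=v]=q_v/S$. Let $\zeta_V$ be a fair random sign, and let every other $\zeta_v$ be zero. Then $Ep_\zeta=1$ and Proposition 1 applies.

Given $\zeta$ and the population, sample the units independently with probabilities $(n/N)p_\zeta(X_i)$. Then $\pi_i=n/N$. Each pairwise inclusion probability is a known function of the two values, and is at least $(n/(2N))^2$. Writing $\bar g=g-Pg$ and expanding the square gives
$$\mathrm{var}[\mathbb G_n^\pi g]=\mathrm{var}_P[g]+n\Big(1-\frac1N\Big)E\Big[\Big(\int\bar g\,p_\zeta\Big)^2\Big]. \tag{10}$$
So the design effects for differences lie in $[1,\Delta]$.

Let $g$ be a fixed linear combination of finitely many $f_t$. Then $\int\bar gp_\zeta=0$ unless $V$ contains one of these points $t$. That event has probability tending to zero, since $\sum_{v\ni t}q_v\to0$. Also $\int\bar g^2p_\zeta=\mathrm{var}_P[g]+O(\eta)$. Given $\zeta$, the variable $\mathbb G_n^\pi g$ is a sum of $N$ iid terms of size $O(n^{-1/2})$, so Lindeberg's theorem gives finite-dimensional convergence.

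Finally, given $\zeta$, the variable $\mathbb G_n^\pi\phi_V$ has mean $\sqrt n\,\eta\,\zeta_V$ by (2), and variance at most one. Hence
$$4^d\sup_{f\in\mathcal F}|\mathbb G_n^\pi f|\ge\sqrt n\,\eta-O_p(1)=c\,n^{(d-1)/(6d-2)}-O_p(1). \qquad\square$$

*Remark:* Averaging a fixed number of replicates does not improve this rate. Take $L$ independent copies of the one-cube perturbation and draw $n/L$ observations from each. Assumptions I and B hold. The $L$ cubes are distinct with probability tending to one, and then $\hat P\phi_{V_1}=\pm\eta/L+O_p(n^{-1/2})$. So for $d=2$ and $L=5$ the usual estimator can have uniform error of order $n^{-2/5}$, while $\tilde F$ has error $O_p(n^{-1/2})$.

## 3. Strengthening the design-effect assumption

### 3.1. A condition on rectangles

The dependence of the threshold on $d$ comes from bounding design effects only for differences of orthants. Consider instead

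**Assumption R** The inequality in B holds whenever $g$ is the indicator of a rectangle $\prod_i(s_i,t_i]$.

**Theorem 5.** *Fix $d,L\ge1$ and $\Delta>1$. If $L\ge3$, Theorem 3(a) holds under I and R with $\bar r_n=n^{-1/2}$. If $L\le2$, Theorem 3(b) holds with $\underline r_n=(n^{-1}\log n)^{1/2}$, even for designs that satisfy the inequality in B for every $g\in L_2(P)$.*

*Proof.* Let $L\ge3$, so that $j\ge2$. Under R, the argument for (5) gives $E[Z_l(D)^2]\lesssim\mu(D)/n$. This implies (5), so the proof of Proposition 2 applies.

Let $D^\dagger$ be $D$ widened by $2\rho$ at every endpoint. All the rectangles used in deriving (8) lie in $D^\dagger$, so the numerator of (8) can be replaced by
$$\mu(D)+\min\{\rho,\mu(D^\dagger)\}\max(1,\rho/y)^{2d}.$$
As $D$ ranges over the cells of shape $k$, each point lies in $\lesssim(1+2^m\rho)^d\lesssim\log^dn$ of the $D^\dagger$. Hence
$$\sum_D\mu(D)^j\le2^{-m(j-1)}\le2^{-mj/2},\qquad\sum_D\min\{\rho,\mu(D^\dagger)\}^j\lesssim\rho^{j-1}\log^dn\lesssim n^{-j/5}.$$
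The union bound now gives
$$\Pr[Y_k>(2d+2)y]\lesssim\left(\frac{2^{-m/2}+n^{-1/5}\max(1,\rho/y)^{2d}}{ny^2}\right)^j.$$
Integrating,
$$\sqrt n\,EY_k\lesssim2^{-m/4}+n^{-1/10}+\big(n^{-1/5}\log^{2d}n\big)^{1/(2d+2)}.$$
The sum over the $O(\log^dn)$ shapes is bounded, which proves the first claim.

For $L\le2$, repeat the proof of Theorem 3(b) with $\alpha=d$, $j=1$ and $\eta=c(n^{-1}\log n)^{1/2}$. Proposition 1 now covers every $g\in L_2(P)$. The last sum in (9) has order $\log n$, so again $S\ge c_0/c^2$. $\square$

### 3.2. Comparison to moment conditions

The two thresholds have an informal explanation. When each replicate has a variance bound, their median has the tail bound that $2j$ moments would give. For a $d$-parameter process with $E|Z_s-Z_t|^p\lesssim|s-t|^{p/2}$, Kolmogorov's criterion requires $p>2d$, which corresponds to $L\ge2d+1$. The criterion of Bickel and Wichura [2] uses increments over rectangles and requires only $p>2$, which corresponds to $L\ge3$.

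Below the threshold, these criteria do not give the rate. The further ingredient is that sampling weights are non-negative, so a sample cannot under-represent a region by more than the mass of that region. This is what permits the merging of light cells in (4), and what limits the size of the checkerboards. Table 1 gives the resulting exponents.

TABLE 1
*Exponent of $1/n$ in the minimax uniform error under I and B, for fixed $\Delta>1$. An asterisk marks an additional factor between $(\log n)^{1/(2d)}$ and $\log n$.*

| | $L=1,2$ | $L=3,4$ | $L=5,6$ | $L=7,8$ | $L\ge9$ |
|---|---|---|---|---|---|
| $d=1$ | 1/2* | 1/2 | 1/2 | 1/2 | 1/2 |
| $d=2$ | 2/5 | 1/2* | 1/2 | 1/2 | 1/2 |
| $d=3$ | 3/8 | 6/13 | 1/2* | 1/2 | 1/2 |
| $d=4$ | 4/11 | 4/9 | 12/25 | 1/2* | 1/2 |

### 3.3. Which design effects to examine in data

Section 3.3 of [7] assesses its assumption by estimating design effects for differences of quadrants on a grid. In Theorem 4(b) the true values of all these design effects can be below $1.01$, however fine the grid.

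The design effects for small rectangles behave differently. Let $A$ be one of the $2^d$ subcubes of a cube $v\in\mathcal V$ with $m(v)=m_1$. In that example $S\asymp1$, so by (10) the design effect for $1_A$ is at least of order
$$\frac{n\eta^2q_v}{2^{-dm_1}}\asymp2^{(d-1)m_1}\asymp n^{(d-1)/(3d-1)}.$$
Together with Theorem 5, this suggests examining the cells of a cross-tabulation as well as differences of its cumulative totals.

## 4. Summary

Bounded design effects for differences of orthants do not give a uniform central limit theorem for the multivariate distribution function. With a fixed number of independent replicates, they guarantee uniform estimation at the $\sqrt n$ rate exactly when there are at least $2d+1$ replicates. With bounded design effects for rectangles, the number is three.

These are worst-case results, and they do not say that the usual estimator performs badly in typical surveys. We have proved rates for $\tilde F$ but no limiting distribution, and the gains from replication rely on exact independence. For $L=2d-1$ and $L=2d$ we have shown that a logarithmic loss is unavoidable, but have not determined its power.
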